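# Expectiles and the exact limit of outlier deletion under marginal false discovery control

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When influential observations are deleted, good observations may be lost (swamping) and harmful ones may survive (masking). We determine how much influence must survive when the marginal false discovery rate of the deletions is held at a level $q\le 1/2$. The clean law lies in a specified convex family, and the analysis uses the averages of $N$ bounded scores. The outliers are arbitrary, except that they arrive at a rate of at most a given $\epsilon\le 2(1-q)/3$ and cannot anticipate later observations. We construct a one-pass influence measure, based on the expectile of level $1/(1+q)$, that has level $q$ in finite samples and turns the contamination into selection bias. With high probability, the retained averages are within $O\{(\sqrt{\log N}+\log n)/\sqrt n\}$ of those of a law in the family, reweighted by factors whose ratio is at most $1/q$. Conversely, no procedure of level $q$ can correct these reweightings. One procedure is therefore minimax, up to that remainder, for all Lipschitz functions of the retained averages. The remainder does not depend on $q$, so family-wise error control is included. For general families under independent sampling, a preliminary robust estimator gives the limit within a factor of two, plus twice its own error. An application to high dimensional Gaussian regression is given.

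**KEYWORDS**

Expectile; false discovery rate; high dimensional regression; influence measure; masking; selection bias; swamping

## 1. Introduction

A dataset is often cleaned once and then analyzed many times. The cleaning can delete good observations, which is called swamping, and it can retain harmful ones, which is called masking. Since the two errors cannot both be eliminated, the basic question of influence diagnostics is quantitative: if swamping is held to a stated level, how much influence must be left in the data?

In classical regression, influence is measured by deleting one case at a time (Cook 1977). Davies and Gather (1993) judged identification rules by their worst case, including the largest outlier that a rule can miss in a univariate normal sample.

In high dimension, Zhao et al. (2013) measured influence on the marginal correlations, and Barry et al. (2020) centered these correlations at several expectiles. Both thresholds are derived for a sample without outliers. Barry et al. (2020) reported false positive rates above 50% for both measures when the response and the predictors were contaminated together. They left open the treatment of masking and swamping, and the extension to generalized linear models and dependent data. Random group deletion (Zhao et al. 2019; Barry et al. 2021) alleviates both effects. Its theory, however, is asymptotic and Gaussian, and does not bound the influence left by arbitrary outliers.

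The filters of algorithmic robust statistics do bound that influence. They typically delete, in expectation, no more clean observations than outliers (Diakonikolas and Kane 2019). Diakonikolas et al. (2019) compared this property to false discovery control, and the ratio can be tuned (Diakonikolas et al. 2023). These guarantees concern particular moments and hold up to constant factors. Goldwasser et al. (2020) and Goel et al. (2024) use clean training data to limit the share of clean points rejected, with sample sizes that grow as this share decreases. Minchev, Dimitrov, and Konstantinov (2025) ask how well one filter can serve several downstream analyses. To our knowledge, the exact limit has not been identified for general models.

In this paper, we identify it for bounded scores and convex families of clean laws. At marginal false discovery rate $q$, contamination that does not anticipate later observations can be reduced to selection bias with weight ratio $1/q$, and no further. The largest mean under such selection bias is an expectile. Expectiles thus describe the limit of every influence measure, whether or not it is built from them. To illustrate, take a standard normal score and $q=0.05$. Formula (3) below gives a remaining shift of about 0.28 under 10% contamination, and the shift never exceeds the expectile 1.16 under heavier contamination.

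Several ingredients are known. The reweighting formula for expectiles is in Bellini et al. (2014), and the selection model is that of Aronow and Lee (2013). Our converse rests on the fact that bounded likelihood ratios prevent discoveries (Chi 2007). The procedure combines approachability (Blackwell 1956), exponential weights (Cesa-Bianchi and Lugosi 2006), and the separation of a bet into a direction and a size (Cutkosky and Orabona 2018). Regret bounds were applied to filtering by Hopkins, Li, and Zhang (2020), and our conclusion resembles a dense model theorem (Reingold et al. 2008). The new step is a deletion rule for which a single inequality controls both swamping and masking with no loss in the constant.

Section 2 presents the measure and its optimality. Section 3 considers groups of outliers, and outliers that depend on the whole sample. Section 4 treats high dimensional regression, and Section 5 concludes. The proofs are in the Appendix.

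## 2. Models and methods

### Notation

The observations $\mathbf z_1,\dots,\mathbf z_n$ lie in an arbitrary measurable space. In regression, $\mathbf z=(y,\mathbf x^\top)^\top$. The analysis depends on the averages of $N$ scores $\mathbf g=(g_1,\dots,g_N)^\top$, such as the products $x_jy$ or the likelihood scores of a generalized linear model.

We write $S_{\inf}$ for the set of outliers, $\hat S_{\inf}$ for the deleted set and $R$ for the retained set. Let $D=|\hat S_{\inf}|$ and $V=|\hat S_{\inf}\setminus S_{\inf}|$. The average of $\mathbf g$ over $R$ is $\bar{\mathbf g}$, taken to be zero if $R$ is empty.

The integral of $f$ under a measure $P$ is $Pf$, and $x_\pm=\max(\pm x,0)$. The letters $C$ and $c$ denote positive absolute constants. Throughout, $n\ge200$, $0<q\le1/2$, $0<\epsilon\le1$, and

$$\xi=\frac{\sqrt{\log(2N)}+\log n}{\sqrt n}.$$

### 2.1. Swamping, selection bias and expectiles

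A deletion procedure, possibly randomized, has *level* $q$ if

$$\mathbb EV\le q(\mathbb ED+1). \tag{1}$$

This is the marginal false discovery rate criterion of Foster and Stine (2008). We require it in the presence of outliers. With $q=\alpha/(n+1)$, it implies family-wise error control at level $\alpha$.

Let $\mathcal P$ be the family of possible clean laws. We use the following conditions.

**H1.** All laws in $\mathcal P$ are carried by a known set $\mathcal Z_0$, on which $|g_j|\le1$ for every $j$.

**H2.** The family $\mathcal P$ is convex.

**H3.** The observations and their outlier indicators are adapted to a filtration $(\mathcal F_i)$, and

$$\mathbb P(i\notin S_{\inf},\ \mathbf z_i\in\cdot\mid\mathcal F_{i-1})=\pi_iP_i(\cdot)\quad\text{with }\pi_i\in[1-\epsilon,1],\ P_i\in\mathcal P .$$

Condition **H2** holds for a single law and for families defined by bounds on expectations or tail probabilities. Condition **H3** allows dependent clean data, and outliers that depend on the whole past. It contains the *gross error model* (Huber 1964), where each observation is independently drawn from $P\in\mathcal P$ with probability $\pi\ge1-\epsilon$, and from a fixed arbitrary law otherwise. With $\epsilon=1$, it also allows any fixed set of outliers independent of the clean observations, as in Models I–III of Barry et al. (2020).

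Define the set of laws with bounded selection bias by

$$\mathcal Q(\mathcal P)=\{Q\text{ a probability law}:\ \pi P\le Q\le\pi P/q\ \text{ for some }P\in\mathcal P,\ \pi\in[1-\epsilon,1]\}. \tag{2}$$

We abbreviate it to $\mathcal Q$. It is convex under **H2**.

Put $\tau=1/(1+q)$ and $\psi(x)=x_+/q-x_-$. The expectile $\mu_\tau(f;P)$ of $f$ under $P$ is the root $t$ of $P\psi(f-t)=0$ (Newey and Powell 1987).

**Lemma 1.** *Assume **H2** and let $f$ be bounded. Then*

$$b(f):=\sup_{Q\in\mathcal Q}Qf=\min_{t\ge\sup_P\mu_\tau(f;P)}\Big\{t+(1-\epsilon)\sup_{P\in\mathcal P}P\psi(f-t)\Big\}. \tag{3}$$

*The smallest minimizer $t(f)$ satisfies $b(f)\le t(f)\le\sup f$ and*

$$t(f)+\pi P\psi\{f-t(f)\}\le b(f)\quad\text{for all }P\in\mathcal P,\ \pi\in[1-\epsilon,1]. \tag{4}$$

We call $t(f)$ the cutoff. When $\epsilon=1$, both $b(f)$ and $t(f)$ equal the largest expectile over $\mathcal P$. For a single law and $\epsilon<1$, the expression in braces in (3) is

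$$(1-\epsilon)Pf+\epsilon\{t+\delta^{-1}P(f-t)_+\},\qquad \delta=\frac{q\epsilon}{(1-q)(1-\epsilon)}. \tag{5}$$

If $\delta<1$, the cutoff is therefore the larger of the $\tau$-expectile and the $(1-\delta)$-quantile.

### 2.2. Sequential asymmetric influence measure (asymSIM)

Assume **H1** and **H2**. Let $\mathcal K$ be the closure of $\{Q\mathbf g:Q\in\mathcal Q\}$, a compact convex set. Put

$$\zeta=\sqrt{\log(2N)/n},\qquad \eta=\frac{\log n}{4\sqrt n},\qquad B=\lceil36\log n\rceil .$$

Divide the indices into $B$ consecutive blocks whose sizes differ by at most one. The procedure keeps a vector $\mathbf s\in\mathbb R^N$, initially zero, and a wealth $W$, reset to $n^{-2}$ at the start of each block. It visits the observations in order and deletes any observation outside $\mathcal Z_0$. Each other observation is treated in three steps.

1. Set $\theta_j=\sinh(\zeta s_j)/\sum_l\cosh(\zeta s_l)$ and $f_i=\boldsymbol\theta^\top\mathbf g$. Let $b_i=b(f_i)$ and $t_i=t(f_i)$. Let $\mathbf a_i$ be the lexicographically smallest point of $\mathcal K$ with $\boldsymbol\theta^\top\mathbf a_i=b_i$.
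2. Compute the influence measure
$$I_i=\eta W\{f_i(\mathbf z_i)-t_i\}_+ ,$$
and delete the observation with probability $I_i/(1+I_i)$, using an independent random number.
3. If the observation is retained, add $\mathbf g(\mathbf z_i)-\mathbf a_i$ to $\mathbf s$ and multiply $W$ by $1+\eta\{f_i(\mathbf z_i)-b_i\}$.

The score $f_i$ points in the direction in which the retained data have moved away from $\mathcal K$, and the wealth records the evidence for this movement. Both are fixed before $\mathbf z_i$ is seen. This is why the cutoff needs no correction for the number of directions.

Each step costs $O(N)$ operations, plus the computation of $t_i$ and $\mathbf a_i$. For a single law, these require an expectile, a quantile and a weighted mean under that law. For a large family they may be expensive.

### 2.3. Finite sample properties of asymSIM

Our main result controls swamping and masking together.

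**Theorem 2.** *Under **H1–H3**, asymSIM has the following properties.*

*(a) $\mathbb EV\le q(\mathbb ED+1/n)$.*

*(b) With probability at least $1-1/n$, there is $Q\in\mathcal Q$ such that*

$$|R|\,\|\bar{\mathbf g}-Q\mathbf g\|_\infty\le Cn\xi .$$

*(c) If $\epsilon\le2(1-q)/3$, then $|R|\ge n/7$ with probability at least $1-1/n$.*

A single law $Q$ accounts for all $N$ averages. Apart from the term $\log n/\sqrt n$, the remainder has the order of the worst-case sampling error of $N$ clean averages. It depends neither on $q$ nor on the size of the outliers.

The set $\mathcal Q$ cannot be reduced, even by procedures that examine all the data at once.

**Theorem 3.** *Assume **H1**. Let $Q\in\mathcal Q(\{P\})$ for some $P\in\mathcal P$, and let $1\le\omega\le n$. There is a gross error model with clean law $P$ under which every procedure with $\mathbb EV\le q(\mathbb ED+\omega)$ satisfies*

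$$\mathbb ED\le2\sqrt{\omega n},\qquad \mathbb E\|\bar{\mathbf g}-Q\mathbf g\|_\infty\le6\sqrt{\omega/n}+\sqrt{2\log(2N)/n}.$$

**Corollary 4.** *Assume **H1**, **H2** and $\epsilon\le2(1-q)/3$. Let $\Phi:\mathbb R^N\to\mathbb R$ be 1-Lipschitz for the supremum norm. Then*

$$\Big|\inf\ \sup\ \mathbb E\Phi(\bar{\mathbf g})-\sup_{Q\in\mathcal Q}\Phi(Q\mathbf g)\Big|\le C\xi .$$

*The first supremum is over data laws satisfying **H3**, and the infimum is over procedures that have level $q$ under all of them. Up to $C\xi$, asymSIM attains the infimum for every $\Phi$ simultaneously. The same holds within the class of gross error models.*

For example, take $\mathcal P=\{P\}$ and $\Phi(\mathbf a)=\|\mathbf a-P\mathbf g\|_2/\sqrt N$. This is the root mean square change that underlies the measure of Zhao et al. (2013). The same cleaning is optimal for the largest change and for the change in any one average, so the downstream loss need not be known in advance.

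Parametric families are rarely convex, and their parameters must be learned from contaminated data. The next result handles this by splitting the sample.

**Proposition 5.** *Assume **H1** and $\epsilon\le2(1-q)/3$. Let $2n$ observations follow a gross error model with clean law $P$ in an arbitrary family $\mathcal P$.*

*(a) Suppose that $n$ observations yield a nonempty set $\hat{\mathcal P}\subset\mathcal P$, with countably many possible values, such that $P\in\hat{\mathcal P}\subset\mathcal B$ with probability at least $1-q/n^2$. Here $\mathcal B\subset\mathcal P$ is nonrandom and may depend on $P$. Apply asymSIM to each half of the sample, using the convex hull of the set obtained from the other half. Then $\mathbb EV\le q(\mathbb ED+4/n)$. With probability at least $1-5/n$, some $Q\in\mathcal Q(\operatorname{conv}\mathcal B)$ satisfies $\|\bar{\mathbf g}-Q\mathbf g\|_\infty\le C\xi$.*

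*(b) Let $\|\cdot\|\le\Lambda\|\cdot\|_\infty$ be a norm, and put*

$$\mathcal E=\sup_{P'\in\mathcal P}\ \sup_{Q\in\mathcal Q(\{P'\})}\|Q\mathbf g-P'\mathbf g\| .$$

*Suppose that a countably valued estimator based on $n$ observations is within $r$ of $P\mathbf g$ with probability at least $1-q/n^2$, under every such model. Then a procedure of level $q$ satisfies, with probability at least $1-5/n$,*

$$\|\bar{\mathbf g}-P\mathbf g\|\le2\mathcal E+2r+C\Lambda\xi .$$

Both terms reflect real obstacles. By Theorem 3, every procedure of level $q$ has worst-case expected error at least $\mathcal E-C\Lambda\xi$. Also, $\bar{\mathbf g}$ is an estimator, so it cannot outperform the best robust estimator. The term $\mathcal E$ is the price of obtaining robustness through deletions that satisfy (1).

## 3. Masking and swamping effects

### 3.1. Groups of retained observations

Theorem 2 concerns the retained set as a whole, within which two groups of outliers could cancel. Enlarging the list of scores controls every group, at a slower rate and a much higher computational cost.

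**Proposition 6.** *Under **H1–H3**, there is a procedure of level $q$ for which the following holds with probability at least $1-1/n$. For some $Q\in\mathcal Q$ and every $A\subset R$, there is a measure $\nu\le Q$ with*

$$\Big\|\sum_{i\in A}\mathbf g(\mathbf z_i)-|R|\,\nu\mathbf g\Big\|_\infty\le Cn\sqrt\xi .$$

In particular, the surviving outliers have the influence of a subpopulation of $Q$. Including the constant 1 among the scores matches the size of this subpopulation as well. With $\epsilon=1$, no bound on the number of outliers is needed.

### 3.2. Outliers that depend on the whole sample

For fixed $q$, the same limit can be reached when the outliers anticipate later observations. In the family-wise regime it cannot.

**Proposition 7.** *Assume **H1**, **H2** and $\epsilon\le2(1-q)/3$. Let a fixed number $n_0\ge(1-\epsilon)n$ of clean observations be drawn independently from $P\in\mathcal P$. The other observations, and the order of the sample, may depend on them arbitrarily.*

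*(a) There is a procedure of level $q$ such that, with probability at least $1-3/n$, some $Q\in\mathcal Q$ satisfies*

$$\|\bar{\mathbf g}-Q\mathbf g\|_\infty\le\frac Cq\sqrt{\frac{\log(2Nn/q)}{n}} .$$

*(b) For $q=1/(2n)$, there is an example with a single clean law and $N=n^3$ in which every procedure of level $q$ has*

$$\mathbb E\inf_{Q\in\mathcal Q}\|\bar{\mathbf g}-Q\mathbf g\|_\infty\ge\epsilon-2/n .$$

## 4. Application to high dimensional regression

Consider the Gaussian model of Barry et al. (2020), with known marginal means and variances. After standardization, the clean law of $\mathbf z=(y,\mathbf x^\top)^\top\in\mathbb R^{p+1}$ is $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is an unknown nonsingular correlation matrix. We observe $2n$ cases from a gross error model, so the response and the predictors may be contaminated together.

Let $\hat{\boldsymbol\Sigma}$ be the average of $\mathbf z_i\mathbf z_i^\top$ over $R$. For $\epsilon<1/2$, let $\chi$ be the $(1-\delta)$-quantile of the $\chi^2(1)$ distribution, with $\delta$ as in (5).

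**Proposition 8.** *(a) Suppose that $p\ge n$ and $k\ge1$. Put $\ell=\log(p/q)$, and assume that $r=\epsilon+\sqrt{k\ell/n}\le c$. There is a procedure of level $q$ such that, with probability at least $1-6/n$, every $\mathbf u$ with at most $k$ nonzero entries satisfies*

$$(1-Cr)\,\mathbf u^\top\boldsymbol\Sigma\mathbf u-\Delta\|\mathbf u\|_1^2\ \le\ \mathbf u^\top\hat{\boldsymbol\Sigma}\mathbf u\ \le\ (1+Cr)(1+\epsilon\chi)\,\mathbf u^\top\boldsymbol\Sigma\mathbf u+\Delta\|\mathbf u\|_1^2,$$

*where $\Delta=C\ell^2/\sqrt n$.*

*(b) Let $\epsilon<1/2$ and $1\le\omega\le n$. For every $\boldsymbol\Sigma$ and $\mathbf u$, there is a gross error model under which every procedure with $\mathbb EV\le q(\mathbb ED+\omega)$ has*

$$\mathbb E\,\mathbf u^\top\hat{\boldsymbol\Sigma}\mathbf u\ge\big(1+\epsilon\chi-3\epsilon-C\chi\sqrt{\omega/n}\big)\,\mathbf u^\top\boldsymbol\Sigma\mathbf u .$$

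The leading excess variance is thus $\epsilon\chi$, where $\chi\sim2\log\{1/(q\epsilon)\}$ as $q\epsilon\to0$. It involves neither $p$, nor $k$, nor the correlation between the predictors. Taking $k=2$ and using $4x_jy=(x_j+y)^2-(x_j-y)^2$, the retained averages $\hat\rho_j$ of $x_jy$ satisfy

$$|\hat\rho_j-\rho_j|\le\tfrac12\epsilon\chi(1+|\rho_j|)+Cr(1+\epsilon\chi)+2\Delta$$

for all the marginal correlations $\rho_j$ at once.

Part (b) also applies to Bonferroni thresholds. A rule with $\mathbb EV\le\alpha$ under every gross error model satisfies its hypothesis, for large $n$, with $\omega=n/\log^4n$ and $q=\alpha/\omega$. For fixed $\epsilon$ and $\alpha$, its worst-case variance inflation is then at least $\{2-o(1)\}\epsilon\log n$, whatever influence measure it uses. At a fixed level $q$, the factor in part (a) stays bounded.

## 5. Conclusion

For bounded scores and convex families, deletion at marginal false discovery rate $q$ reduces non-anticipating contamination to the selection bias in (2), and cannot reduce it further. One sequential measure attains this limit for all Lipschitz functions of the retained averages. It requires neither linearity, nor normality, nor independence.

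The exact constant for the error relative to the true clean law is obtained when that law is known. With unknown parameters, our general bound loses a constant factor and includes the error of a preliminary estimator. We do not claim polynomial running time for general families or for the procedures in Sections 3 and 4. The tuning constants were chosen to simplify the proofs, and the procedures have not been evaluated numerically. It remains open whether the sequential measure can be modified to control the ordinary false discovery rate with the same remainder.

## Appendix. Proofs

### Proof of Lemma 1

Write $b=b(f)$. If $t\ge\sup_P\mu_\tau(f;P)$, then $P\psi(f-t)\le0$ for all $P\in\mathcal P$. For $Q$, $P$ and $\pi$ as in (2),

$$Qf=t+Q(f-t)\le t+\pi P\psi(f-t)\le t+(1-\epsilon)P\psi(f-t). \tag{6}$$

This proves one inequality in (3).

For the other, let $\mathcal M$ be the set of measures $\nu$ with $\pi P\le\nu\le\pi P/q$ for some $P\in\mathcal P$ and $\pi\in[1-\epsilon,1]$. It is convex. If $\nu\in\mathcal M$ has mass $\nu1\in(0,1]$, then $\nu/(\nu1)\in\mathcal Q$, and so $\nu(f-b)\le0$. Hence the convex planar set

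$$\{(\nu1-1,\ \nu(f-b)):\nu\in\mathcal M\}$$

misses the open quadrant $\{(x,y):x<0,\ y>0\}$. It contains a point with $x=-\epsilon<0$. Separation therefore gives $\kappa\ge0$ such that $y\le\kappa x$ on the set.

With $t=b+\kappa$, this reads $t+\nu(f-t)\le b$. Take $d\nu/dP=\pi/q$ on $\{f>t\}$ and $d\nu/dP=\pi$ elsewhere. We obtain $t+\pi P\psi(f-t)\le b$. The case $\pi=1$ shows that $t$ is feasible in (3), and the case $\pi=1-\epsilon$ shows that it attains $b$.

Every minimizer has $P\psi(f-t)\le0$ for all $P$, which gives $t(f)\ge b$ and (4). Above $\sup f$, the objective has slope $\epsilon>0$, so $t(f)\le\sup f$. ∎

### Proof of Theorem 2

Since $\|\boldsymbol\theta\|_1\le1$, we have $|f_i|\le1$ on $\mathcal Z_0$ and $|b_i|,|t_i|\le1$. Since $\eta\le1/4$, the wealth stays positive and bounded. The selections in step 1 are Borel functions of $\boldsymbol\theta$. Add the random numbers used up to step $i$ to $\mathcal F_i$, which preserves **H3**. Then $f_i$, $b_i$, $t_i$ and $\lambda=\eta W$, taken just before step $i$, are $\mathcal F_{i-1}$-measurable.

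*The basic inequality.* Let $d_i$ indicate that observation $i$ is deleted, let $e_i$ indicate that it is clean, and let $G_i$ be the change in wealth at step $i$.

Suppose that $\mathbf z_i\in\mathcal Z_0$. Put $x=f_i(\mathbf z_i)-t_i$ and $\varphi=I_i/(1+I_i)$. The deletion probability satisfies

$$(1-\varphi)\lambda x=\varphi-\lambda x_-,\qquad \varphi\le\lambda x_+ .$$

Averaging over the random number at step $i$, and using $t_i\ge b_i$, gives

$$
\begin{aligned}
\mathbb E\big[G_i+e_id_i/q-d_i\mid\mathcal F_{i-1},\mathbf z_i,e_i\big]
&=(1-\varphi)\lambda(x+t_i-b_i)+e_i\varphi/q-\varphi\\
&\le\lambda\{t_i-b_i-x_-+e_ix_+/q\}\\
&\le\lambda\{t_i-b_i+e_i\psi(x)\}.
\end{aligned}
$$

If $\mathbf z_i\notin\mathcal Z_0$, then $e_i=0$ almost surely and the left side is $-1$, so the final bound still holds. By **H3** and (4),

$$\mathbb E\big[G_i+e_id_i/q-d_i\mid\mathcal F_{i-1}\big]\le\lambda\{t_i-b_i+\pi_iP_i\psi(f_i-t_i)\}\le0 .$$

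For block $h$, let $W_h$ be the final wealth, and let $D_h$ and $V_h$ count its deletions and its false deletions. Let $\mathbb E_h$ denote expectation given the past at the start of the block. Summing over the block gives

$$\mathbb E_h\big[W_h+V_h/q-D_h\big]\le n^{-2}. \tag{7}$$

*Part (a).* Sum (7) over the $B\le n$ blocks and use $W_h\ge0$.

*Part (b).* By (7), $\mathbb E\sum_hW_h\le2n$. With probability at least $1-1/n$, every $W_h$ is therefore at most $2n^2$. On this event, the logarithm of the wealth grows by at most $5\log n$ in each block. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ then yields

$$\sum_{i\in R}\{f_i(\mathbf z_i)-b_i\}\le\frac{5B\log n}{\eta}+4\eta n\le C\sqrt n\log n. \tag{8}$$

Let $F(\mathbf s)=\zeta^{-1}\log\sum_j2\cosh(\zeta s_j)$. Then $F(\mathbf s)\ge\|\mathbf s\|_\infty$, $F(\mathbf 0)=\log(2N)/\zeta$ and $\nabla F=\boldsymbol\theta$. The second derivative of $F$ along a vector $\mathbf v$ is $\zeta$ times the variance of a variable with values $\pm v_j$. It is thus at most $\zeta\|\mathbf v\|_\infty^2$.

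Each retained observation therefore increases $F$ by at most $f_i(\mathbf z_i)-b_i+2\zeta$. By (8),

$$\Big\|\sum_{i\in R}\{\mathbf g(\mathbf z_i)-\mathbf a_i\}\Big\|_\infty\le3\sqrt{n\log(2N)}+C\sqrt n\log n .$$

If $R$ is empty, (b) is trivial. Otherwise the average of the $\mathbf a_i$ over $R$ lies in $\mathcal K$, and hence within $1/n$ of some $Q\mathbf g$ with $Q\in\mathcal Q$.

*Part (c).* Let $n_h\le2n/B$ be the size of block $h$. By **H3** and (7),

$$\mathbb E_hD_h\le\epsilon n_h+q\,\mathbb E_hD_h+qn^{-2},$$

so $\mathbb E_hD_h\le2n_h/3+n^{-2}$. Since $0\le D_h\le n_h$ and $\sum_hn_h^2\le2n^2/B$, the Azuma–Hoeffding inequality gives

$$\mathbb P\Big\{\sum_h(D_h-\mathbb E_hD_h)\ge n/6\Big\}\le e^{-B/36}\le1/n .$$

Outside this event, $|R|\ge n/6-1/n\ge n/7$. ∎

### Proof of Theorem 3

Let $\pi P\le Q\le\pi P/q$ as in (2). Put

$$a=\sqrt{\omega/n},\qquad M=(1-a)Q+aP,\qquad \pi'=(1-a)\pi+a .$$

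Then $\pi'\ge1-\epsilon$ and $\pi'P\le M$. So $M$ is the law of an observation in a gross error model with clean part $\pi'P$. Since $M\le P/q$,

$$\pi'P-qM\ge a(1-q)P\ge aqM/2 .$$

Given all the data, each observation is therefore clean with probability at least $q(1+a/2)$. Every procedure thus has $\mathbb EV\ge q(1+a/2)\mathbb ED$. Together with the hypothesis, this gives $\mathbb ED\le2\omega/a=2\sqrt{\omega n}$.

In the supremum norm, deleting $D$ observations moves the average by at most $2D/n$. The full average is at expected distance at most $\sqrt{2\log(2N)/n}$ from $M\mathbf g$, by Hoeffding's lemma. Finally, $\|M\mathbf g-Q\mathbf g\|_\infty\le2a$. Adding the three bounds proves the claim. ∎

### Proof of Corollary 4

By Theorem 2, asymSIM has level $q$, and $\bar{\mathbf g}$ is within $C\xi$ of $\mathcal K$ with probability at least $1-2/n$. The distance never exceeds 2. This gives the upper bound. For the lower bound, apply Theorem 3 with $\omega=1$ to each $Q\in\mathcal Q$. ∎

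### Proof of Proposition 5

(a) Condition on one half. If its set contains $P$, Theorem 2 applies to the other half. Otherwise that half has at most $n$ false deletions, which adds at most $q/n$ to $\mathbb EV$. Summing over the halves gives the first claim.

With probability at least $1-5/n$, the retained average of each half is within $C\xi$ of the convex set $\{Q\mathbf g:Q\in\mathcal Q(\operatorname{conv}\mathcal B)\}$. The pooled average is a convex combination of the two.

(b) Let $\hat{\mathcal P}$ consist of the laws whose mean vector is within $r$ of the estimator, or let it be $\mathcal P$ if there are none. Part (a) applies with $\mathcal B=\{P'\in\mathcal P:\|P'\mathbf g-P\mathbf g\|\le2r\}$.

Fix $f=\boldsymbol\theta^\top\mathbf g$, where $\boldsymbol\theta$ has dual norm one. For $P'\in\mathcal B$, let $t'$ be the cutoff for the family $\{P'\}$. Then $t'\ge\mu_\tau(f;P')\ge P'f$, and (3) and (5) give

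$$\epsilon(t'-P'f)+\epsilon\delta^{-1}P'(f-t')_+\le\mathcal E .$$

Both terms are nonnegative. Hence $t=Pf+2r+\mathcal E/\epsilon$ is at least $t'$. It follows that $P'\psi(f-t)\le0$ and, by (5), that

$$t+(1-\epsilon)P'\psi(f-t)\le Pf+2r+2\mathcal E .$$

These two inequalities extend to $\operatorname{conv}\mathcal B$ by linearity. By (6), $Qf-Pf\le2r+2\mathcal E$ for every $Q\in\mathcal Q(\operatorname{conv}\mathcal B)$. Take the supremum over $\boldsymbol\theta$ and apply (a). ∎

### Proof of Proposition 6

If $\xi>1$, use asymSIM and take $\nu=0$. Otherwise let $K=\lceil1/\xi\rceil$. Apply asymSIM to all the scores $h_+$, where $h$ is an average of $K$ terms from $\{0,\pm g_1,\dots,\pm g_N\}$. There are at most $(2N+1)^K$ of them. By Theorem 2(b), with probability at least $1-1/n$ some $Q\in\mathcal Q$ satisfies

$$\sum_{i\in R}h_+(\mathbf z_i)\le|R|\,Qh_++Cn\sqrt K\,\xi\quad\text{for all such }h.$$

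We now use Maurey's sampling argument. If $\|\boldsymbol\theta\|_1\le1$, then $f=\boldsymbol\theta^\top\mathbf g$ is the expectation of a random $h$ with $K$ independent terms. The variance of $h(\mathbf z)$ is at most $1/K$ on $\mathcal Z_0$, so $f_+\le\mathbb Eh_+\le f_++K^{-1/2}$ there. Hence, for every $A\subset R$,

$$\sum_{i\in A}f(\mathbf z_i)\le\sum_{i\in R}f_+(\mathbf z_i)\le|R|\,Qf_++Cn\sqrt\xi .$$

The map $\boldsymbol\theta\mapsto Q(\boldsymbol\theta^\top\mathbf g)_+$ is the support function of the compact convex set $\{\nu\mathbf g:0\le\nu\le Q\}$. The claim follows by separation. ∎

### Proof of Proposition 7

(a) Put $\xi'=7q^{-1}\sqrt{\log(2Nn/q)/n}$. Let $\mathcal C$ be the set of $\mathbf v\in[0,1]^n$ that vanish on the observations outside $\mathcal Z_0$ and satisfy

$$t(f)+\frac1n\sum_iv_i\,\psi\{f(\mathbf z_i)-t(f)\}\le b(f)+\xi' \tag{9}$$

for all $f=\boldsymbol\theta^\top\mathbf g$ with $\|\boldsymbol\theta\|_1\le1$. This set is compact and convex. If it is empty, delete nothing. Otherwise let $\mathbf v$ minimize the asymmetric square loss $\sum_i(q-v_i)_+^2$ over $\mathcal C$. Retain the observations independently with probabilities $w_i=\min(1,v_i/q)$.

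*Feasibility.* Let $\mathbf e$ be the indicator vector of the clean set, and consider

$$H=\sup_{\|\boldsymbol\theta\|_1\le1,\ |t|\le1}\ \frac1n\sum_ie_i\big[\psi\{\boldsymbol\theta^\top\mathbf g(\mathbf z_i)-t\}-P\psi(\boldsymbol\theta^\top\mathbf g-t)\big].$$

The function $\psi$ is $q^{-1}$-Lipschitz. Symmetrization and contraction (Boucheron, Lugosi, and Massart 2013) give $\mathbb EH\le2\{\sqrt{2\log(2N)}+1\}/(q\sqrt n)$. Changing one clean observation changes $H$ by at most $2/(qn)$. By the bounded differences inequality, $H\le\xi'$ with probability at least $1-q/n$. We work on this event, where (4) gives $\mathbf e\in\mathcal C$.

*Level.* The optimality condition for $\mathbf v$, in the direction of $\mathbf e$, gives

$$\sum_ie_i(q-v_i)_+\le\sum_iv_i(q-v_i)_+\le q\sum_i(q-v_i)_+ .$$

Equivalently, $\sum_ie_i(1-w_i)\le q\sum_i(1-w_i)$. The exceptional event adds at most $q$ to $\mathbb EV$, so (1) holds. The same inequality gives $\sum_i(1-w_i)\le\epsilon n/(1-q)\le2n/3$.

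*Accuracy.* Since $v_i\le w_i\le v_i/q$, we have $w_ix\le v_i\psi(x)$ for every real $x$. With (9) and $t(f)\ge b(f)$, this gives

$$\sum_iw_i\{f(\mathbf z_i)-b(f)\}\le n\xi'$$

for all $f$ as above. By separation, $\|\sum_iw_i\{\mathbf g(\mathbf z_i)-\mathbf a\}\|_\infty\le n\xi'$ for some $\mathbf a\in\mathcal K$. By Hoeffding's inequality, with conditional probability at least $1-2/n$, random retention changes this sum by at most $C\sqrt{n\log(2Nn)}$ and leaves $|R|\ge n/7$. This proves (a).

(b) Let $P$ be uniform on $n^3$ points, and let the scores be the indicators of these points. Every $Q\in\mathcal Q$ gives each point probability at most $2/n^2$. Let the outliers be $m=\lfloor\epsilon n\rfloor$ copies of the first clean observation, and shuffle the sample uniformly.

Every group of equal observations contains at least one clean observation and at most $m$ outliers. By symmetry, each observation is clean with conditional probability at least $1/(m+1)\ge2q$, given the data. So $\mathbb EV\ge2q\,\mathbb ED$, and (1) forces $\mathbb ED\le1$. The copied value has retained frequency at least $(m+1-D)/n$. The expected distance is therefore at least $m/n-2/n^2\ge\epsilon-2/n$. ∎

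### Proof of Proposition 8

Let $Z$ be standard normal, with density $\phi$. The bound $s\phi(s)\le(1+s^2)\mathbb P(Z>s)$ at $s=\sqrt\chi$ gives

$$\mathbb E(Z^2-\chi)_+=2\{s\phi(s)+(1-s^2)\mathbb P(Z>s)\}\le2\delta. \tag{10}$$

(a) *Truncation.* Let $\mathcal Z_0=\{\|\mathbf z\|_\infty^2\le20\ell\}$, and use the scores $z_jz_l/(20\ell)$. Every standardized Gaussian law gives the complement of $\mathcal Z_0$ probability at most $\gamma=q/n^8$. Let $\mathcal P$ consist of the nonsingular standardized Gaussian laws conditioned on $\mathcal Z_0$.

The sample can be coupled with one whose clean law is in $\mathcal P$, so that the two differ with probability at most $2n\gamma$. This changes each of $\mathbb EV$ and $\mathbb ED$ by at most $4n^2\gamma$. The slack in Proposition 5(a) absorbs these changes, so it suffices to treat $\mathcal P$.

*Confidence set.* Consider the slabs $\{|\mathbf u^\top\mathbf z|\le s\}$ with $k$-sparse $\mathbf u$. They form a union of at most $(p+1)^k$ classes of VC dimension $O(k)$. By the inequality of Vapnik and Chervonenkis (1971), with probability at least $1-q/n^2$, all their frequencies in one half are within $C_1r$ of their probabilities under $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$.

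Enumerate the rational positive definite matrices. Let $\boldsymbol\Sigma_0$ be the first whose centered Gaussian law matches these frequencies within $2C_1r$. It exists on the above event, by continuity in total variation. Taking $s^2=\mathbf u^\top\boldsymbol\Sigma\mathbf u$ shows that, for $r\le c$,

$$\big|\log(\mathbf u^\top\boldsymbol\Sigma\mathbf u/\mathbf u^\top\boldsymbol\Sigma_0\mathbf u)\big|\le C_2r\quad\text{for all nonzero }k\text{-sparse }\mathbf u .$$

Let $\hat{\mathcal P}$ consist of the laws in $\mathcal P$ whose matrices satisfy this relation with $\boldsymbol\Sigma_0$. Set $\hat{\mathcal P}=\mathcal P$ if the construction fails or the set is empty. Proposition 5(a) applies with the set $\mathcal B$ of laws whose matrices agree with $\boldsymbol\Sigma$ within a factor $e^{2C_2r}$ in all $k$-sparse directions. It gives $Q\in\mathcal Q(\operatorname{conv}\mathcal B)$ whose second moments match $\hat{\boldsymbol\Sigma}$ entrywise within $C\ell\xi\le\Delta$.

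*Moments of $Q$.* Write $Q=\pi\bar P+\nu$, where $\bar P\in\operatorname{conv}\mathcal B$, $\nu1\le\epsilon$ and $0\le\nu\le(q^{-1}-1)\bar P$. Put $f=(\mathbf u^\top\mathbf z)^2$ and $v=e^{2C_2r}\mathbf u^\top\boldsymbol\Sigma\mathbf u$.

By the Cauchy–Schwarz inequality, truncation lowers the Gaussian mean of $f$ by a fraction at most $\sqrt{3\gamma}\le r$. Hence

$$Qf\ge(1-\epsilon)\bar Pf\ge(1-Cr)\,\mathbf u^\top\boldsymbol\Sigma\mathbf u .$$

In the other direction, (10) gives

$$Qf\le\bar Pf+\epsilon v\chi+(q^{-1}-1)\bar P(f-v\chi)_+\le\frac{v}{1-\gamma}\Big(1+\epsilon\chi+\frac{2\epsilon}{1-\epsilon}\Big).$$

Since $|\mathbf u^\top\hat{\boldsymbol\Sigma}\mathbf u-Qf|\le\Delta\|\mathbf u\|_1^2$, part (a) follows.

(b) Let $P=\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, and normalize so that $\mathbf u^\top\boldsymbol\Sigma\mathbf u=1$. Put

$$Q=(1-\epsilon)P+\epsilon P\{\,\cdot\mid(\mathbf u^\top\mathbf z)^2>\chi\}.$$

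Its density with respect to $P$ lies between $1-\epsilon$ and $1-\epsilon+\epsilon/\delta=(1-\epsilon)/q$, so $Q\in\mathcal Q(\{P\})$. For $f=\min\{(\mathbf u^\top\mathbf z)^2,\chi\}$, inequality (10) gives

$$Qf\ge(1-\epsilon)(1-2\delta)+\epsilon\chi\ge1+\epsilon\chi-3\epsilon .$$

Apply Theorem 3 to the single score $f/\chi$, and use $(\mathbf u^\top\mathbf z)^2\ge f$. ∎
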